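# A Short Proof of Oracle Normality for Reverse Cross-Fitting

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a two-step proof of the main theorem of Ciganovic, D'Amario and Tancioni (2026), which states that Double Machine Learning with Reverse Cross-Fitting is asymptotically normal with the oracle long-run variance. The first step bounds the whole plug-in error at once, using the fact that a conditional mean is the best mean-square predictor. The second normalizes the fold equations so that their limits telescope. No auxiliary lemma is needed, and only part of the original assumptions is used. We also show that the conditional short-memory assumption can be weakened at no cost, and that both it and conditional stability are redundant in the nondegenerate partially linear model.

**Keywords:** Cross-Fitting, Double Machine Learning, Long-run variance, Time Series.

## 1. Introduction

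Double Machine Learning (DML) estimates a low-dimensional parameter from an orthogonal score whose nuisance functions are fitted on a separate part of the sample (Chernozhukov et al., 2018). Its leading example is the partially linear regression (PLR) of Robinson (1988),

$$
y_t=\theta_0d_t+g_0(X_t)+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t,d_t]=0, \tag{1.1}
$$

$$
d_t=m_0(X_t)+\xi_t,\qquad \mathbb E[\xi_t\mid X_t]=0. \tag{1.2}
$$

The effect $\theta_0$ of the policy variable $d_t$ is estimated by partialling the controls $X_t$ out of $y_t$ and $d_t$ and regressing one residual on the other.

In a time series, the training and evaluation samples are dependent. Semenova et al. (2023) weaken this dependence by leaving out neighboring blocks. Ciganovic, D'Amario and Tancioni (2026), henceforth CDT, propose Reverse Cross-Fitting (RCF), which leaves no gap between the two samples. Their Theorem 2.1 shows that the average of the fold estimates has the limit distribution it would have if the nuisance functions were known.

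Their proof, the only one we know of, passes through two lemmas and has sixteen labelled steps and substeps. It splits the linear and quadratic parts of the plug-in error into conditional means and centered fluctuations. It expands the variance of one fluctuation into cross-products and bounds the other by a separate first-moment argument. It then derives a rate and a linear representation for each fold, and finally compares the average of block means with the full-sample mean.

Two observations replace this argument. First, the conditional variance of the plug-in error is at most its mean-square distance from *any* function of the training sample, and the assumptions supply a function that is close to it. One chain of inequalities therefore handles the linear and quadratic parts together, with no covariance calculation. Second, the root of a moment equation does not depend on how the equation is scaled. With a common scale for all folds, the estimation error is exactly a sum of $K$ terms whose limits telescope. Foldwise rates, linearizations and reweighting are then unnecessary.

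Our argument borrows from earlier work. Bounding the plug-in error given the training sample, removing the conditioning by Markov's inequality, and solving an affine score exactly are devices from Chernozhukov et al. (2018, Lemma 6.1 and the proof of Theorem 3.1). The score expansion, the conditional mean of its derivative, and the operator-norm bound are from CDT. The best-predictor property is a textbook fact. What we add is the shorter route through these ingredients. Related results rest on different hypotheses. Ballinari and Wehrli (2024) combine mixing with gaps between folds, Balkus et al. (2026) study random splits of correlated units, and Cao and Leung (2025) extend the learner-stability approach of Chen et al. (2022) to dependent data. We use none of these results.

Section 2 states the assumptions and the theorem. Section 3 examines the two conditional assumptions and is not needed for the theorem. Section 4 offers concluding remarks, and Appendix A contains the proofs.

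## 2. Oracle inference with Reverse Cross-Fitting

### 2.1. The fold-average estimator

Let $W_1,\dots,W_T$ be the observations and $B_1,\dots,B_K$ the main blocks, with $K$ fixed. In fold $k$, the nuisance estimate $\hat\eta^{(k)}$ is measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by an auxiliary sample. RCF takes this sample to be the longer of the two stretches of data on either side of $B_k$, or both in case of a tie. The proof does not depend on this choice.

Given a score $\psi(W;\theta,\eta)\in\mathbb R^q$ for $\theta\in\mathbb R^q$, the fold estimates and their average satisfy

$$
\sum_{t\in B_k}\psi(W_t;\hat\theta_k,\hat\eta^{(k)})=0,
\qquad
\hat\theta=\frac1K\sum_{k=1}^K\hat\theta_k. \tag{2.1}
$$

In CDT's theorem, $\hat\theta_k$ is the residual-on-residual OLS slope. This corresponds to

$$
\psi(W_t;\theta,\eta)=\{y_t-g^r(X_t)-\theta(d_t-m(X_t))\}\{d_t-m(X_t)\},\qquad \eta=(m,g^r), \tag{2.2}
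$$

with $g_0^r=\theta_0m_0+g_0$. We allow any score that is affine in $\theta$, and treat non-affine scores in Remark 2.1.

Write $\psi_t^\star=\psi(W_t;\theta_0,\eta_0)$ for the mean-zero oracle score, $\Delta_k=\hat\eta^{(k)}-\eta_0$ for the nuisance error, and $\delta_k=\|\Delta_k\|_{L_2}$ for its size. The plug-in error of fold $k$ is

$$
S_k=\sum_{t\in B_k}\{\psi(W_t;\theta_0,\hat\eta^{(k)})-\psi_t^\star\}.
$$

### 2.2. Maintained assumptions

The assumptions carry the same numbers as in CDT. Each is all or part of its counterpart there.

**Assumption 2.1 (Long-run variance).** The oracle score has finite second moments and absolutely summable autocovariances $\Gamma(j)$. Set $\Sigma=\sum_{j\in\mathbb Z}\Gamma(j)$.

**Assumption 2.2 (Invariance principle).** In $D([0,1];\mathbb R^q)$, $T^{-1/2}\sum_{t\le\lfloor uT\rfloor}\psi_t^\star\Rightarrow\mathcal W(u)$, where $\mathcal W$ is a Brownian motion with $\mathcal W(1)\sim\mathcal N(0,\Sigma)$.

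These two conditions concern only the oracle score. The first serves only to identify $\Sigma$.

**Assumption 2.3 (Regularity of the score).** Let $\mathcal G_t=\partial_\eta\psi(W_t;\theta_0,\eta_0)$, $\bar{\mathcal G}_{t,k}=\mathbb E[\mathcal G_t\mid\mathcal F_k]$ and $D_t=\partial_\theta\psi(W_t;\theta_0,\eta_0)$. The following hold for every $k$.

**(i) Quadratic remainder.** There is a constant $C$ such that, for $t\in B_k$,

$$
\psi(W_t;\theta_0,\hat\eta^{(k)})-\psi_t^\star=\mathcal G_t[\Delta_k]+r_{t,k},
\qquad
\mathbb E[\|r_{t,k}\|^2\mid\mathcal F_k]\le C^2\delta_k^4. \tag{2.3}
$$

**(ii) Short memory.** The process $D_t$ is covariance-stationary with absolutely summable autocovariances, $\mathbb E\|\mathcal G_t\|_{\rm op}^2<\infty$, and

$$
\sum_{t,s\in B_k}\mathbb E\big[\|\mathcal G_t-\bar{\mathcal G}_{t,k}\|_{\rm op}\,\|\mathcal G_s-\bar{\mathcal G}_{s,k}\|_{\rm op}\mid\mathcal F_k\big]=O_p(|B_k|). \tag{2.4}
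$$

**(iii) Jacobian stability.** $|B_k|^{-1}\sum_{t\in B_k}\{\partial_\theta\psi(W_t;\theta_0,\hat\eta^{(k)})-D_t\}=o_p(1)$.

**(iv) Identification.** The matrix $A=\mathbb E D_t$ is nonsingular.

Since $\delta_k$ is random, the remainder bound in (2.3) is conditional on the auxiliary sample. CDT spell out this meaning in Step 2.3 of the proof of their Lemma 2.1.

**Assumption 2.4 (Nuisance rate and conditional stability).** For every $k$, $\delta_k=o_p(T^{-1/4})$ and

$$
\|\mathbb E[S_k\mid\mathcal F_k]\|=o_p(T^{1/2}). \tag{2.5}
$$

CDT state (2.5) for the block average $S_k/|B_k|$, with rate $o_p(T^{-1/2})$. The two forms are equivalent under the next assumption.

**Assumption 2.5 (Blocks).** $B_k=\{t_{k-1}+1,\dots,t_k\}$, where $0\le t_0<\dots<t_K\le T$ and $t_k=kT/K+O(1)$. The auxiliary sample of fold $k$ contains no index in $B_k$.

We have left out three of CDT's requirements: the bound on $\|\hat\eta^{(k)}\|_{L_2}$, the stationarity and autocovariance conditions on $\mathcal G_t$, and Neyman orthogonality. In the theorem, (2.5) does the work of orthogonality.

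### 2.3. Asymptotic distribution

**Theorem 2.1 (Oracle normality of the fold average; CDT, Theorem 2.1).** *Under Assumptions 2.1–2.5,*

$$
\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N\big(0,\;A^{-1}\Sigma(A^{-1})^\top\big).
$$

The idea is that, by (2.3) and (2.4), the auxiliary sample determines $S_k$ up to an error $o_p(T^{1/2})$. A variable that is nearly known is nearly equal to its conditional mean, and (2.5) says that this mean is negligible. Each fold therefore contributes one increment of $\mathcal W$, and the increments add up to $\mathcal W(1)$.

**Remark 2.1 (Non-affine scores).** CDT carry out their proof for affine scores and indicate in a footnote that it extends under locally uniform Jacobian stability. Ours extends as well. The precise requirements are that $\hat\theta_k\to_p\theta_0$, that $\psi$ is differentiable in $\theta$ near $(\theta_0,\eta_0)$, and that, for every sequence $\rho_T\downarrow0$,

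$$
\sup_{\|\theta-\theta_0\|\le\rho_T}\Big\|\frac1{|B_k|}\sum_{t\in B_k}\{\partial_\theta\psi(W_t;\theta,\hat\eta^{(k)})-D_t\}\Big\|=o_p(1). \tag{2.6}
$$

The conclusion of Theorem 2.1 then holds. Consistency is implicit in CDT's footnote, and no proof can omit it. Indeed, with i.i.d. standard normal $W_t$ and $\theta_0=0$, the score $(W_t-\theta)(1-\theta)$ meets every other condition, yet $\hat\theta_k=1$ solves (2.1).

## 3. The role of the conditional assumptions

### 3.1. Weakening conditional short memory

Condition (2.4) is restrictive, because the norms inside the expectation prevent cancellation. With i.i.d. data and an orthogonal score, $\bar{\mathcal G}_{t,k}=0$ and the left side of (2.4) is at least $|B_k|^2(\mathbb E\|\mathcal G_t\|_{\rm op})^2$. The condition then fails unless $\mathcal G_t=0$.

The brevity of our proof does not come from this restrictiveness. The proof uses (2.4) only to obtain

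$$
\mathbb E\Big[\Big\|\sum_{t\in B_k}(\mathcal G_t-\bar{\mathcal G}_{t,k})[\Delta_k]\Big\|^2\,\Big|\,\mathcal F_k\Big]=o_p(T). \tag{3.1}
$$

Theorem 2.1 therefore holds with (3.1) in place of (2.4). This weaker condition does cover i.i.d. data. There the summands are conditionally independent and centered, so the left side is at most $|B_k|\,\delta_k^2\,\mathbb E\|\mathcal G_t\|_{\rm op}^2$.

### 3.2. The partially linear model

If we restore the clauses on $\mathcal G_t$ left out of Section 2.2, both (2.4) and (2.5) can be dropped in the PLR model. Let $H$ be the linear space of admissible nuisance directions, on which $\mathcal G_t$ acts, with the $L_2$ inner product.

**Proposition 3.1 (Redundancy in the PLR model).** *Consider (1.1), (1.2) and the score (2.2). Suppose that $\mathbb E[\xi_t^2\mid X_t]$ and $\mathbb E[\epsilon_t^2\mid X_t]$ are finite and at least $c>0$. Suppose also that, for each $h\in H$, the process $\mathcal G_t[h]$ has mean zero and is covariance-stationary with absolutely summable autocovariances. Then Theorem 2.1 holds without (2.4) and (2.5).*

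The reason is that the moment condition $\mathbb E\|\mathcal G_t\|_{\rm op}^2<\infty$ forces $H$ to be finite-dimensional. The classical argument for two-step estimators then applies (see Newey and McFadden, 1994, Section 6). The proposition thus shows how strong that moment condition is. It makes no claim about nuisance spaces whose dimension grows with $T$.

## 4. Conclusions

Oracle normality under RCF follows from one prediction inequality and one exact identity. The proof applies to any auxiliary samples that meet the assumptions, and it allows a weaker short-memory condition than the original. Consistent estimation of $\Sigma$ is a separate question, which is not part of CDT's theorem and is not treated here.

## Appendix A: Proofs of Results

### Proof of Theorem 2.1

**Step 1 (The plug-in error is negligible).** Fix $k$ and drop it from the notation. Write $\|Y\|_{\mathcal F}=\mathbb E[\|Y\|^2\mid\mathcal F]^{1/2}$ for the conditional $L_2$ norm, and set

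$$
Z=\sum_{t\in B}\bar{\mathcal G}_t[\Delta],
\qquad
U=\sum_{t\in B}\|\mathcal G_t-\bar{\mathcal G}_t\|_{\rm op}.
$$

We may work on the event $\{\delta\le1\}\in\mathcal F$, whose probability tends to one and on which $S$ and $Z$ are square-integrable. The double sum in (2.4) is exactly $\|U\|_{\mathcal F}^2$, so $\|U\|_{\mathcal F}=O_p(T^{1/2})$. By (2.3),

$$
S-Z=\sum_{t\in B}(\mathcal G_t-\bar{\mathcal G}_t)[\Delta]+\sum_{t\in B}r_t,
$$

and the first sum has norm at most $\delta U$. Since $Z$ is $\mathcal F$-measurable and the conditional mean is the best mean-square predictor, $\|S-\mathbb E[S\mid\mathcal F]\|_{\mathcal F}\le\|S-Z\|_{\mathcal F}$. The triangle inequality now gives

$$
\|S\|_{\mathcal F}
\le\|\mathbb E[S\mid\mathcal F]\|+\|S-Z\|_{\mathcal F}
\le\|\mathbb E[S\mid\mathcal F]\|+\delta\|U\|_{\mathcal F}+CT\delta^2. \tag{A.1}
$$

By Assumption 2.4, each term on the right is $o_p(T^{1/2})$. Conditional Markov and bounded convergence then yield, for every $\varepsilon>0$,

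$$
\mathbb P(\|S\|>\varepsilon\sqrt T)\le\mathbb E\min\Big\{1,\frac{\|S\|_{\mathcal F}^2}{\varepsilon^2T}\Big\}\to0. \tag{A.2}
$$

**Step 2 (The folds telescope).** Define

$$
M_k=\frac1{\sqrt T}\sum_{t\in B_k}\psi(W_t;\theta_0,\hat\eta^{(k)}),
\qquad
J_k=\frac KT\sum_{t\in B_k}\partial_\theta\psi(W_t;\theta_0,\hat\eta^{(k)}).
$$

By Step 1, $M_k=T^{-1/2}\sum_{t\in B_k}\psi_t^\star+o_p(1)$. Since $t_k/T\to k/K$ and $\mathcal W$ has continuous paths, Assumption 2.2 gives $M_k\Rightarrow\mathcal W(k/K)-\mathcal W((k-1)/K)$, jointly in $k$.

By Assumption 2.3(ii), the block average of $D_t$ has mean $A$ and variance $O(T^{-1})$. Together with Assumption 2.3(iii) and $K|B_k|/T\to1$, this gives $J_k\to_pA$. Hence all the $J_k$ are invertible with probability tending to one.

As the score is affine, the fold equation in (2.1) reads

$$
\sqrt T\,M_k+\frac TK\,J_k(\hat\theta_k-\theta_0)=0. \tag{A.3}
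$$

Solving, averaging over $k$, and applying Slutsky's theorem, we obtain

$$
\sqrt T(\hat\theta-\theta_0)=-\sum_{k=1}^KJ_k^{-1}M_k
\;\Rightarrow\;
-A^{-1}\sum_{k=1}^K\Big\{\mathcal W\Big(\frac kK\Big)-\mathcal W\Big(\frac{k-1}K\Big)\Big\}
=-A^{-1}\mathcal W(1).
$$

The limit has law $\mathcal N(0,A^{-1}\Sigma(A^{-1})^\top)$. $\square$

### Proof of Remark 2.1

Step 1 involves only $\theta_0$ and is unchanged. By the mean value theorem, (A.3) holds with probability tending to one if each row of $J_k$ is evaluated at a suitable point between $\theta_0$ and $\hat\theta_k$. By consistency, there is a sequence $\rho_T\downarrow0$ with $\mathbb P(\|\hat\theta_k-\theta_0\|\le\rho_T)\to1$. Condition (2.6) then gives $J_k\to_pA$, and Step 2 concludes as before. $\square$

### Proof of Proposition 3.1

**Step 1 (The nuisance space is finite-dimensional).** Differentiating (2.2) in the direction $h=(h_m,h_g)$ gives

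$$
\mathcal G_t[h]=-\xi_t\,(h_g-\theta_0h_m)(X_t)-\epsilon_t\,h_m(X_t).
$$

By (1.1), $\mathbb E[\xi_t\epsilon_t\mid X_t]=0$. Hence, for some $c'>0$ depending only on $c$ and $\theta_0$,

$$
\mathbb E\big[\mathcal G_t[h]^2\big]\ge c\big(\|h_g-\theta_0h_m\|_{L_2}^2+\|h_m\|_{L_2}^2\big)\ge c'\|h\|_{L_2}^2.
$$

For orthonormal $e_1,\dots,e_N\in H$, Bessel's inequality gives $\sum_j\mathcal G_t[e_j]^2\le\|\mathcal G_t\|_{\rm op}^2$. Taking expectations, $c'N\le\mathbb E\|\mathcal G_t\|_{\rm op}^2<\infty$, so $H$ has finite dimension.

**Step 2 (A pathwise bound).** Let $e_1,\dots,e_N$ be an orthonormal basis of $H$. Each sum $\sum_{t\in B_k}\mathcal G_t[e_j]$ has mean zero and variance $O(T)$. Therefore

$$
\Big|\sum_{t\in B_k}\mathcal G_t[\Delta_k]\Big|\le\delta_k\sum_{j=1}^N\Big|\sum_{t\in B_k}\mathcal G_t[e_j]\Big|=o_p(T^{1/4}).
$$

By (2.3), $\|\sum_{t\in B_k}r_{t,k}\|_{\mathcal F_k}\le CT\delta_k^2$, so the summed remainder is $o_p(T^{1/2})$ as in (A.2). Thus $S_k=o_p(T^{1/2})$, and Step 2 of the proof of Theorem 2.1 applies. $\square$
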